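# A Projection-Free Adaptive Momentum Algorithm with Near-Optimal Spectral Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** With one linear optimization per round, online Frank-Wolfe methods such as FWAdaBound have a regret bound of order $T^{3/4}$. This rate is now known to be optimal in the worst case, but it ignores the gradients actually observed. We give a deterministic algorithm, SpecMom, that uses at most one linear optimization per round. Up to logarithmic factors, its regret is bounded by the diameter of the feasible set times the sum of the $\lfloor\sqrt T\rfloor$ largest singular values of the gradient matrix. The guarantee is dimension-free, holds for all convex Lipschitz losses and all compact convex sets, and never exceeds $O(T^{3/4})$. In particular, the full-matrix AdaGrad bound is attained up to logarithmic factors. We also show that no unitarily invariant norm of the gradient matrix gives a bound that is smaller by more than logarithmic factors.

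## 1. Introduction

Adaptive methods such as AdaGrad [1] and AdaBound [2] have regret bounds that depend on the observed gradients. On constrained problems, each of their steps requires a weighted projection onto the feasible set, which can be far more expensive than linear optimization over it. Wang et al. [3] therefore combined AdaBound with a Frank-Wolfe step. Their main theorem [3, Theorem 11] states a regret bound of $O(T^{3/4})$, the rate of online Frank-Wolfe [4]. The dependence on the observed gradients is lost.

The exponent $3/4$ cannot be lowered uniformly over all instances [5–7]. We ask instead how small the regret can be as a function of the gradients. Let $M=[g_1,\dots,g_T]$ be the gradient matrix, with singular values $\sigma_1\ge\sigma_2\ge\cdots$. Let $D$ bound the diameter of the feasible set and $G$ the gradient norms. Our contributions are the following.

(i) We design a deterministic algorithm with at most one linear optimization per round and regret
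$$R(T)=O\Big(D\min\Big\{GT^{3/4},\ \log^{11/2}(2T)\Big(\sum_{i\le\sqrt T}\sigma_i+\frac GT\Big)\Big\}\Big).$$
It needs no prior information about $M$, and the losses may be chosen adaptively.

(ii) We deduce the full-matrix AdaGrad bound, up to logarithmic factors. If the eigenvalues of $MM^\top/T$ decay as $i^{-\alpha}$ with $1<\alpha\le2$, the regret is $\widetilde O(T^{1-\alpha/4})$. This improves on $T^{3/4}$ for every such $\alpha$ and reaches $\widetilde O(\sqrt T)$ at $\alpha=2$.

(iii) We prove that the norm in (i) and the rates in (ii) are optimal up to logarithmic factors, even for randomized algorithms.

Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 gives the algorithm and the assumptions. Section 5 proves the regret bound, Section 6 proves its optimality, and Section 7 concludes.

## 2. Related Work

Hazan and Kale [4] obtained regret $O(GDT^{3/4})$ with one oracle call per round. Weibel et al. [5], Sinha [6], and Aggarwal [7] recently proved matching lower bounds. As in [6, 7], we count oracle calls and leave other computation unrestricted.

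Faster rates are known under further conditions. Perturbed-leader methods give dimension-dependent bounds of order $\sqrt T$ for linear losses [8] and $T^{2/3}$ for smooth losses [9]. Strongly convex sets allow $\widetilde O(\sqrt T)$ [10]. Combettes et al. [11] combine adaptive gradients with Frank-Wolfe steps in offline optimization.

The closest result is that of Garber and Kretzu [12]. For smooth exp-concave losses whose gradients approximately span $r$ dimensions, they obtain $\widetilde O(r^{2/3}T^{2/3})$ with $O(T)$ calls in total and a tuning that depends on $r$. Our bound needs neither smoothness nor exp-concavity, and it adapts to the whole spectrum.

We borrow several ideas. Gaussian smoothing of a potential comes from perturbed-leader analysis [8, 13]. Its use for cutting planes is related to the Steiner-point method for nested convex bodies [14]. Garber and Kretzu [12, 15] use a subroutine that either approximates a point or separates it from the feasible set. Our gradient sketch combines online PCA in the style of Karnin and Liberty [16], determinant doubling [17], and the AdaGrad trace inequality [1]. Our indexing is that of a Fenwick tree [18], and interleaved copies are used to spread oracle calls in [7].

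The main new steps are Lemmas 6 and 8. The first shows that a separating hyperplane lowers the regret bound enough to limit the number of restarts. The second shows that a dyadic momentum pays for the movement of the iterates at every time scale.

## 3. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B$ for the unit ball of $\mathbb R^d$. For $C\succeq0$, let $\|x\|_C^2=x^\top Cx$ and let $C^+$ be the pseudoinverse. The operator, Frobenius, and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$, and $\|\cdot\|_*$. The Ky Fan norm is $\|M\|_{(m)}=\sum_{i\le m}\sigma_i(M)$. It does not increase when columns are deleted. The notation $\widetilde O$ hides powers of $\log(2T)$ only.

In round $t$, the learner may call an oracle once to obtain a maximizer of a linear function over $\mathcal F$. It then plays $x_t\in\mathcal F$ and observes a subgradient $g_t$ of $f_t$ at $x_t$. By convexity,
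$$R(T)=\sum_{t=1}^Tf_t(x_t)-\min_{u\in\mathcal F}\sum_{t=1}^Tf_t(u)\le\max_{u\in\mathcal F}\sum_{t=1}^T\langle g_t,x_t-u\rangle.\tag{1}$$

For a nonempty closed convex set $O\subseteq\mathbb B$ with Euclidean projection $P_O$, define
$$\phi_O(\theta)=\max_{x\in O}\Big(\langle\theta,x\rangle-\tfrac12\|x\|^2\Big),\qquad \Phi_{O,C}(\theta)=\mathbb E\,\phi_O(\theta+Z),\quad Z\sim N(0,C).$$
The maximizer is $P_O(\theta)$, and strong concavity gives
$$\langle\theta,u\rangle-\tfrac12\|u\|^2\le\phi_O(\theta)-\tfrac12\|u-P_O(\theta)\|^2\qquad(u\in O).\tag{2}$$
The function $\Phi=\Phi_{O,C}$ is convex, and its gradient $\nabla\Phi(\theta)=\mathbb E P_O(\theta+Z)\in O$ is 1-Lipschitz. Hence
$$\tfrac12\|\nabla\Phi(\theta')-\nabla\Phi(\theta)\|^2\le\Phi(\theta')-\Phi(\theta)-\langle\nabla\Phi(\theta),\theta'-\theta\rangle\le\tfrac12\|\theta'-\theta\|^2.\tag{3}$$
For $u\in O$ and $C'\succeq C$, the definition and the upper bound in (3) give
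$$\Phi_{O,C}(\theta)\ge\langle\theta,u\rangle-\tfrac12,\qquad \Phi_{O,C'}\le\Phi_{O,C}+\tfrac12\operatorname{tr}(C'-C).\tag{4}$$

## 4. Algorithm Design and Assumptions

### 4.1. Algorithm Design

Translate and rescale so that $0\in\mathcal F$ and $D=1$. Then $\mathcal F\subseteq\mathbb B$. Put
$$k=\lfloor\sqrt T\rfloor,\qquad L=64+\lceil\log_2T\rceil,\qquad\Gamma=10^4L^2.$$
The central routine, Core, follows a virtual point in an explicit outer approximation $O\supseteq\mathcal F$ and tracks it by feasible points. It receives *rewards* $c_t$, which are rescaled negative gradients. Its parameters are integers $n\le T$ and $1\le m\le\sqrt n$, and we set $\tau=n^{-1/2}$ and $\eta=m\tau\le1$. We first describe its two subroutines.

**Split.** This routine writes $c_t=a_t+b_t$, where $a_t$ is small relative to a covariance $C$ and $b_t$ is a residual. It keeps a subspace $V$, with orthogonal projector $\Pi$, and a matrix $S$. Both are initially zero, and always $C=S^{1/2}/(5\eta)$. Let $N_t=[c_1,\dots,c_t]$. On receiving $c_t$:

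1. While $\|(I-\Pi)N_t\|_{\rm op}>e\tau$, add to $V$ a top left singular vector of $(I-\Pi)N_t$. Call the resulting projector $\Pi_t$.
2. Put $\widetilde N_t=[\Pi_1c_1,\dots,\Pi_tc_t]$ and $A_t=\tau^2\Pi_t+\widetilde N_t\widetilde N_t^\top$.
3. If $A_t\preceq2S$, the round is *ordinary*: set $a_t=\Pi_tc_t$. Otherwise it is an *update round*: set $S=A_t$ and $a_t=0$. In both cases $b_t=c_t-a_t$.

**Test$(w,C,s)$.** This routine returns either a feasible point near $w$ or a halfspace containing $\mathcal F$, called a *cut*. If $s<1$, it returns the point $0$. Otherwise, it sets $\Sigma=C+I/s$ and $U=\mathbb B$, and repeats:

1. Put $u=\nabla\Phi_{U,C}(0)$ and $p=\Sigma^{1/2}u$. Call the oracle for $v\in\arg\max_{x\in\mathcal F}\langle p,x\rangle$.
2. If $\langle p,w-v\rangle\ge1/s$, return the cut $\{x:\langle p,x\rangle\le\langle p,v\rangle\}$.
3. Replace $U$ by $\{u'\in U:\langle\Sigma^{1/2}u',w-v\rangle\ge4/s\}$. If this set is empty, return the point $\hat w$ nearest to $w$ in $\|\cdot\|_\Sigma$ in the convex hull of the oracle answers of this test.

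**Momentum.** Core runs in epochs, during which $\Phi=\Phi_{O,C}$ is fixed. Rounds are numbered from 1 within each epoch. For $i\ge1$, let $2^{\ell(i)}$ be the largest power of two dividing $i$, and put
$$i^-=i-2^{\ell(i)},\qquad\beta_i=\frac14+\frac{\ell(i)+1}{4L}\in\Big(\frac14,\frac12\Big].$$
Let $\theta_0$ be the sum of the rewards received in earlier epochs, and define
$$\theta_i=\theta_{i^-}+\frac1{\beta_i}\sum_{i^-<j\le i}a_j,\qquad y_i=\nabla\Phi(\theta_i).\tag{5}$$
Thus, shorter and more recent blocks receive slightly larger weights. Put $\rho_0=1$, $w_0=y_0$, and
$$\rho_i=\min\{1,L\|\theta_i-\theta_{i^-}\|_{C^+}\},\qquad w_i=y_i+\frac{1-\rho_i}{\rho_i}(y_i-y_{i^-}).\tag{6}$$
If $\rho_i=0$, then $\theta_i=\theta_{i^-}$, and we take $w_i=y_i$. In all cases $y_i=(1-\rho_i)y_{i^-}+\rho_iw_i$, which has the form of a Frank-Wolfe step.

**Algorithm 1: Core$(n,m)$.** Start with $O=\mathbb B$ and $C=0$. In each epoch, for $i=0,1,\dots$:

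1. Run Test$(w_i,C,m\rho_i)$.
2. If it returns a cut, intersect $O$ with the cut and end the epoch. If this is cut number $384\Gamma Lm$, halt.
3. Otherwise it returns $\hat w_i$. Play $\bar x_i=(1-\rho_i)\bar x_{i^-}+\rho_i\hat w_i$, where $\bar x_0=\hat w_0$.
4. Receive $c_{i+1}$ and apply Split. If this is an update round, end the epoch.

Core may make many calls between two plays. The next two layers find the scale of the gradients and enforce the limit of one call per round.

**Algorithm 2: Learner$(n)$.** Put $m=\lfloor(n/(10^9L^5))^{1/2}\rfloor$. If $m=0$, always play $0$. Otherwise, start Core$(n,m)$ with scale $\lambda=G/T$.

1. On receiving a gradient $g$, let $\kappa$ be the Ky Fan $m$-norm of the matrix of all gradients this learner has received, including $g$.
2. If $\kappa\le\eta\lambda$, pass the reward $-g/\lambda$ to Core. Otherwise, set $\lambda=2\kappa/\eta$ and restart Core without passing $g$.
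3. Whenever Core halts, double $\lambda$ and restart it.

**Algorithm 3: SpecMom.** Keep copies Learner$(n_j)$ with $n_j=\lfloor T/2^j\rfloor$, for $j=0,1,\dots$ up to the first copy with $m=0$. A copy is *ready* if it has a point to play and needs no further oracle call. The last copy is always ready. In each round:

1. Let $j$ be the smallest index of a ready copy.
2. If $j\ge1$, execute the pending oracle call of copy $j-1$.
3. Play the point of copy $j$, and give the gradient to that copy only.

As a safeguard, let $B_t=c_0L^{11/2}(\|[g_1,\dots,g_t]\|_{(k)}+G/T)$, where $c_0$ is the absolute constant in (11) below. After the first round with $B_t>GT^{3/4}$, switch permanently to online Frank-Wolfe.

### 4.2. Assumptions

**Assumption 1.** The set $\mathcal F\subset\mathbb R^d$ is convex and compact, with Euclidean diameter at most $D$. The learner knows $D$, $T$, and one point of $\mathcal F$. It has no other access to $\mathcal F$ than the oracle.

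**Assumption 2.** Each $f_t$ is convex. It may depend on all plays up to and including $x_t$.

**Assumption 3.** The observed subgradients satisfy $\|g_t\|\le G$, where $G>0$ is known.

These are the assumptions of [3] without differentiability. The diameter is stated there in the maximum norm, but it is used as a Euclidean bound in the proof [3, Equation (39)].

## 5. Convergence Analysis

**Definition 4.** A run of Core is *admissible* if it has received at most $n$ rewards and their matrix $N$ satisfies $\|N\|_{(m)}\le\eta$.

We begin with the properties of Split.

**Lemma 5.** *In an admissible run, the following hold.*

*(a) The matrix $C$ is nondecreasing, $\operatorname{tr}C\le1$, and there are at most $7m$ update rounds.*

*(b) If $C_t$ is the covariance of the epoch containing round $t$, then $a_t\in\operatorname{range}C_t$ and $\sum_t\|a_t\|_{C_t^+}\le9m$.*

*(c) Put $\nu_t=2e^2\tau^2+2\|c_t\|^2$. Then $\sum_t\nu_t\le19$. For every set $J$ of rounds of one epoch and all $\gamma_t\in[0,1]$,*
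$$\Big\|\sum_{t\in J}\gamma_tb_t\Big\|^2\le\sum_{t\in J}\nu_t.$$

*Proof.* Admissibility gives $\sigma_i(N)\le\tau\max\{1,m/i\}$. Suppose that the orthonormal vectors $u_1,\dots,u_r$ have been added to $V$. Each addition adjoins a vector $N\omega_j$, with $\|\omega_j\|=1$, at distance more than $e\tau$ from the previous $V$. The volume spanned by these vectors is at most $\prod_{i\le r}\sigma_i(N)$. Hence
$$(e\tau)^r\le\tau^r\,m^m/m!\le\tau^re^m,$$
and $r\le m$.

Let $u_j$ be added in round $t_j$, and let $\Pi$ and $\widetilde N$ be the final matrices. After padding with zero columns,
$$\Pi N-\widetilde N=\sum_{j\le r}u_ju_j^\top N_{t_j-1}.$$
Since $\Pi_{t_j-1}u_j=0$, each term has nuclear norm at most $e\tau$. Also $\|\Pi N\|_*\le\|N\|_{(m)}\le\eta$. It follows that $\|\widetilde N\|_*\le(1+e)\eta$, and
$$\operatorname{tr}A_t^{1/2}=\|[\tau\Pi_t,\widetilde N_t]\|_*\le(2+e)\eta\le5\eta.$$
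The matrices $A_t$ are nondecreasing, and the square root is operator monotone. This proves the claims about $C$.

Every round in which $V$ grows is an update round, so $\operatorname{range}S=V$ after each round. There are at most $m$ such rounds. At any other update, $A_t\succeq S$, $A_t\not\preceq2S$, and the two matrices have the same range. Thus $\det(I+\tau^{-2}\widetilde N_t\widetilde N_t^\top)$ has at least doubled since the preceding update. This determinant is nondecreasing. Since $1+x^2\le e^x$ for $x\ge0$, it is at most $e^{(1+e)m}$. There are therefore at most $6m$ such updates, which proves (a).

In an ordinary round, $A_t^{1/2}\preceq\sqrt2S^{1/2}$. Taking inverses on $V$, and using the concavity of $\operatorname{tr}A^{1/2}$ with $A_t-a_ta_t^\top\succeq A_{t-1}$, we get
$$\|a_t\|_{C_t^+}^2\le5\sqrt2\,\eta\,a_t^\top A_t^{-1/2}a_t\le10\sqrt2\,\eta\big(\operatorname{tr}A_t^{1/2}-\operatorname{tr}A_{t-1}^{1/2}\big).$$
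The sum over all rounds is at most $81\eta^2$. Cauchy-Schwarz gives (b), because $\eta\sqrt n=m$.

Finally, $\|N\|_F^2\le\eta^2+n\tau^2\le2$, so $\sum_t\nu_t\le2e^2+4\le19$. The ordinary rounds of an epoch share one projector, so their residuals form a matrix of operator norm at most $e\tau$. An epoch has at most one update round, and there $b_t=c_t$. This proves (c). □

The next lemma measures the effect of a cut. We will apply it both to the outer set $O$ and to the set $U$ inside Test.

**Lemma 6.** *Let $\operatorname{tr}C\le1$, $\Phi=\Phi_{O,C}$, $0<\rho\le1$, and $\Delta\in\operatorname{range}C$. Suppose that $\rho=1$ or $\|\Delta\|_{C^+}\le\rho/L$. Then*
$$w=\nabla\Phi(\theta)+\frac{1-\rho}{\rho}\big(\nabla\Phi(\theta)-\nabla\Phi(\theta+\Delta)\big)$$
*satisfies $\|w\|\le2$. Further, let $1\le s\le T$, $\Sigma=C+I/s$, and $\|p\|_{\Sigma^{-1}}\le1$. If $\langle p,w\rangle\ge h+1/s$ and $O'=\{x\in O:\langle p,x\rangle\le h\}$ is nonempty, then*
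$$\Phi_{O',C}(\theta)\le\Phi_{O,C}(\theta)-\frac1{16Ls}.$$

*Proof.* If $\rho=1$, we may replace $\Delta$ by $0$. For $a\in\operatorname{range}C$, the density of $Z+a$ relative to $Z$ is
$$\Lambda_a=\exp\big(\langle C^+a,Z\rangle-\tfrac12\|a\|_{C^+}^2\big).$$
Therefore $w=\mathbb E[\omega P_O(\theta+Z)]$, where $\omega=1+\frac{1-\rho}\rho(1-\Lambda_\Delta)$. We have $\mathbb E\omega=1$ and $\mathbb E(\Lambda_\Delta-1)^2\le e^{\rho^2/L^2}-1\le2\rho^2/L^2$. Hence $\mathbb E\omega^2\le4$ and $\|w\|\le2$.

Write $p=p'+p''$, with $p'=C\Sigma^{-1}p$ and $p''=\Sigma^{-1}p/s$. Then
$$\|p'\|_{C^+}^2+s\|p''\|^2=\|p\|_{\Sigma^{-1}}^2\le1.$$
For any $z$, put $z'=z-p'/L$. We use in turn the definition of $O'$, the upper bound in (3), and convexity:
$$\begin{aligned}\phi_{O'}(z)&\le\phi_O(z-p/L)+\frac hL\\&\le\phi_O(z')-\frac{\langle p'',P_O(z')\rangle}L+\frac1{2L^2s}+\frac hL\\&\le\phi_O(z)-\frac1L\Big(\langle p,P_O(z')\rangle-h-\frac1{2s}\Big).\end{aligned}$$
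Also $\phi_{O'}\le\phi_O$. Put $F=\langle p,P_O(\theta+Z)\rangle-h-1/(2s)$ and $\Lambda'=\Lambda_{-p'/L}$. Taking $z=\theta+Z$ and changing measure gives
$$\Phi_{O,C}(\theta)-\Phi_{O',C}(\theta)\ge\frac1L\,\mathbb E[\Lambda'F_+].\tag{7}$$

By hypothesis, $\mathbb E[\omega F]\ge1/(2s)$. Since $\|p\|\le\sqrt2$ and $-\|p\|\le h\le2\|p\|$, we have $|F|\le5$. Let $E$ be the event
$$|\langle C^+\Delta,Z\rangle|\le\rho/4,\qquad|\langle C^+p'/L,Z\rangle|\le1/4.$$
The Gaussian tail bound gives $\Pr(E^c)\le4e^{-L^2/32}$. By Cauchy-Schwarz,
$$\mathbb E[|\omega F|1_{E^c}]\le20e^{-L^2/64}\le20e^{-L}\le\frac1{4s}.$$
On $E$ we have $|\ln\Lambda_\Delta|\le\rho/2$, so $|\Lambda_\Delta-1|\le\rho$ and $0\le\omega\le2$. Likewise $\Lambda'\ge1/2$ on $E$. Thus
$$4\,\mathbb E[\Lambda'F_+]\ge\mathbb E[\omega F1_E]\ge\frac1{4s},$$
and (7) finishes the proof. □

**Lemma 7.** *Let $\|w\|\le2$, $\operatorname{tr}C\le1$, and $0<s\le T$. Then Test$(w,C,s)$ makes at most $17Ls$ calls. A returned point lies in $\mathcal F$ and satisfies*
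$$\|w-\hat w\|_C\le4/s,\qquad\|w-\hat w\|^2\le16/s.$$
*A returned cut $\{x:\langle p,x\rangle\le h\}$ contains $\mathcal F$ and satisfies $\|p\|_{\Sigma^{-1}}\le1$ and $\langle p,w\rangle\ge h+1/s$.*

*Proof.* The claims about a cut follow from the stopping rule and $\|u\|\le1$. For a point, it suffices to show that $\|w-\hat w\|_\Sigma\le4/s$, where $\Sigma=C+I/s$.

If $s<1$, no call is made, and $\|w\|_\Sigma\le2\sqrt{2/s}\le4/s$. If $U$ becomes empty, let $H$ be the convex hull of the answers. The minimax theorem gives
$$\min_{x\in H}\|w-x\|_\Sigma=\max_{u'\in\mathbb B}\min_{x\in H}\langle\Sigma^{1/2}u',w-x\rangle<4/s.$$

To count calls, consider an iteration that does not return. It intersects $U$ with $\{u':\langle\tilde p,u'\rangle\le\tilde h\}$, where $\tilde p=\Sigma^{1/2}(v-w)/3$ and $\tilde h=-4/(3s)$. Here $\|\tilde p\|_{\Sigma^{-1}}\le1$ and $\langle\tilde p,u\rangle>-1/(3s)=\tilde h+1/s$. Lemma 6, with $\theta=0$ and $\rho=1$, shows that $\Phi_{U,C}(0)$ falls by at least $1/(16Ls)$. By (4), this quantity stays in $[-1/2,1/2]$. So there are at most $16Ls+1\le17Ls$ iterations. □

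We now analyze one epoch. Let $\operatorname{ch}(i)=\{i,i^-,(i^-)^-,\dots,0\}$, a set with at most $L$ elements. For an epoch with $r$ rounds, put
$$J_j=\{1\le i\le r:j\in\operatorname{ch}(i-1)\}.$$
Each round belongs to at most $L$ of these sets.

**Lemma 8.** *Consider an epoch of an admissible run, possibly unfinished, with $r\ge0$ rounds. Let $\chi=1$ if it ends with a cut and $\chi=0$ otherwise. Let $O'$ be the outer set at its end, and put $\theta^+=\theta_0+\sum_{i\le r}c_i$. Then*
$$\Phi_{O',C}(\theta^+)-\Phi_{O,C}(\theta_0)\le\sum_{i\le r}\langle c_i,y_{i-1}\rangle+3L^2\sum_{i\le r}\nu_i-\frac{\chi}{64Lm}.$$

*Proof.* Use (5) with this epoch's $\Phi$ for all $i\le r$, and set $\beta_0=1$. Define a probability measure $\pi_i$ with one atom at $\theta_j$ for each $j\in\operatorname{ch}(i)$, by requiring that the atoms with index at least $j$ have total mass $\beta_j$. This is possible because $\beta_j$ decreases as $j$ increases along $\operatorname{ch}(i)$. By (5), the mean of $\pi_i$ is $\theta_0+\sum_{j\le i}a_j$. Put $W_i=\int\Phi\,d\pi_i$ and $\delta_i=y_i-y_{i^-}$.

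*Step 1: the gain from momentum.* We pass from $\pi_{i-1}$ to $\pi_i$ in two moves. First, move mass $1/4$ from atom $i-1$ to a new last atom at $\theta_{i-1}+4a_i$. The mean increases by $a_i$. By (3), the integral of $\Phi$ increases by at most $\langle a_i,y_{i-1}\rangle+2\|a_i\|^2$.

The atoms after index $i^-$ now have total mass $\beta_i-1/(4L)$. Indeed, if $\ell(i)=0$, there is only the new atom. Otherwise, the first of them has index $i^-+2^{\ell(i)-1}$.

Second, merge these atoms, together with mass $1/(4L)$ from atom $i^-$, at their barycenter. The result has the same mean as $\pi_i$ and the same masses on $\operatorname{ch}(i^-)$. Hence the barycenter is $\theta_i$, and the result is $\pi_i$. By the lower bound in (3), applied at $\theta_i$, merging lowers the integral by at least $\|\delta_i\|^2/(8L)$. Summing over $i$,
$$W_r\le\Phi(\theta_0)+\sum_{i\le r}\Big(\langle a_i,y_{i-1}\rangle+2\|a_i\|^2-\frac{\|\delta_i\|^2}{8L}\Big).\tag{8}$$

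*Step 2: the residuals.* Put $b=\sum_{i\le r}b_i$. The difference $y_{i-1}-y_0$ is the sum of $\delta_j$ over the nonzero $j\in\operatorname{ch}(i-1)$. Young's inequality and Lemma 5(c) give
$$\langle b,y_0\rangle-\sum_{i\le r}\langle b_i,y_{i-1}\rangle=-\sum_{j=1}^r\Big\langle\sum_{i\in J_j}b_i,\delta_j\Big\rangle\le\sum_{j=1}^r\frac{\|\delta_j\|^2}{8L}+2L^2\sum_{i\le r}\nu_i.\tag{9}$$

*Step 3: the end of the epoch.* Let $X=P_{O'}(\theta^++Z)$ and $\bar y=\mathbb EX$. The affine function
$$\psi(\theta)=\mathbb E\big[\langle\theta+Z,X\rangle-\tfrac12\|X\|^2\big]$$
has gradient $\bar y$, lies below $\Phi_{O',C}$, and equals it at $\theta^+$. By (2) and Jensen's inequality,
$$\psi(\theta_0)\le\Phi(\theta_0)-\tfrac12\|\bar y-y_0\|^2.$$
If $\chi=1$, the cut was returned at index $r$ with $1\le s\le m$. Lemmas 6 and 7 then give $\psi(\theta_r)\le\Phi(\theta_r)-1/(16Lm)$.

The measure $\pi_r$ contains mass $1/2$ at $\theta_0$ and a further mass $1/4$ at $\theta_r$, also when $r=0$. On the remaining mass we use $\psi\le\Phi$. Since the mean of $\pi_r$ is $\theta^+-b$,
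$$\begin{aligned}\Phi_{O',C}(\theta^+)&=\int\psi\,d\pi_r+\langle b,\bar y\rangle\\&\le W_r-\tfrac14\|\bar y-y_0\|^2+\langle b,\bar y\rangle-\frac\chi{64Lm}\\&\le W_r+\langle b,y_0\rangle+\|b\|^2-\frac\chi{64Lm}.\end{aligned}$$
Now insert (8) and (9), and use $2\|a_i\|^2\le\nu_i$ and $\|b\|^2\le\sum_i\nu_i$. □

Summing over epochs gives the guarantee for Core.

**Lemma 9.** *An admissible run of Core plays points $x_t\in\mathcal F$ and makes at most $10^8L^4m^2$ calls, including those after its last reward. If it has made $q$ cuts, then for all $u\in\mathcal F$,*
$$\sum_t\langle c_t,u-x_t\rangle\le\Gamma-\frac q{128Lm}.$$
*In particular, the sum is at most $-2\Gamma$ if the run halts.*

*Proof.* Every play is a convex combination of $0$ and oracle answers, and always $O\supseteq\mathcal F$. Write $\tilde y_t$ for the virtual point of round $t$, that is, $y_{i-1}$ in the $i$th round of an epoch.

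The potential starts at $\Phi_{\mathbb B,0}(0)=0$. By (4), all changes of $C$ together raise it by at most $1/2$. Summing Lemma 8 and using the lower bound in (4),
$$\sum_t\langle c_t,u-\tilde y_t\rangle\le1+57L^2-\frac q{64Lm}.\tag{10}$$

Let $P$ be the sum of $\rho_i$ over all tests of the run. There are at most $q+7m+1$ epochs. For $i\ge1$, we have $\rho_i\le4L\sum_{i^-<j\le i}\|a_j\|_{C^+}$, and each round lies in at most $L$ of the dyadic intervals $(i^-,i]$. Lemma 5(b) yields
$$P\le q+7m+1+36L^2m\le q+37L^2m.$$
By Lemmas 6 and 7, the number of calls is at most $17LmP$. This is at most $10^8L^4m^2$, since $q\le384\Gamma Lm$.

It remains to bound the tracking error. For a test that returns a point, put $\varepsilon_j=\rho_j(w_j-\hat w_j)$. Lemma 7 gives $\|\varepsilon_j\|_C\le4/m$ and $\|\varepsilon_j\|^2\le16\rho_j/m$. Unrolling $y_i-\bar x_i=(1-\rho_i)(y_{i^-}-\bar x_{i^-})+\varepsilon_i$ shows that
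$$y_i-\bar x_i=\sum_{j\in\operatorname{ch}(i)}\gamma_{ij}\varepsilon_j,\qquad\gamma_{ij}\in[0,1].$$
By Lemma 5(b), $\sum_t\langle a_t,\tilde y_t-x_t\rangle\le9m\cdot4L/m=36L$. By Lemma 5(c) and Cauchy-Schwarz,
$$\sum_t\langle b_t,\tilde y_t-x_t\rangle\le\sum_{\text{epochs}}\sum_j\|\varepsilon_j\|\Big(\sum_{i\in J_j}\nu_i\Big)^{1/2}\le\sqrt{\frac{16P}m\cdot19L}\le\frac P{128Lm}+9728L^2.$$
Add these two bounds to (10). The result follows from $P/(128Lm)\le q/(128Lm)+L$ and $1+37L+9785L^2\le\Gamma$. □

**Lemma 10.** *Suppose that Learner$(n)$ has received at most $n$ gradients, forming a matrix $M'$. Then it has made at most $n/2$ calls, and for all $u\in\mathcal F$,*
$$\sum_t\langle g_t,x_t-u\rangle\le O(L^{9/2})\big(\|M'\|_{(k)}+G/T\big).$$

*Proof.* If $m=0$, there are no calls and $n<10^9L^5$. The sum is at most $\|\sum_tg_t\|\le\sqrt n\,\sigma_1(M')$, as required.

Let $m\ge1$. Every run of Core is admissible by construction, and $\lambda$ at least doubles at each restart. A run with $\lambda\ge GT^{3/2}$ never ends. Indeed, $\kappa\le GT\le\eta\lambda$, and halting would force the regret of the run to be at most $-2\Gamma\lambda<-GT$. Hence there are at most $3L$ runs and at most $3\cdot10^8L^5m^2\le n/2$ calls.

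By Lemma 9, a run with scale $\lambda$ contributes at most $\Gamma\lambda$ to the sum. If it halts, it contributes at most $-2\Gamma\lambda$, which cancels the bound for the next run. So we need only count the first run and the runs started because $\kappa>\eta\lambda$.

Put $\kappa'=\|M'\|_{(m)}$. The scales of the latter runs grow geometrically and are at most $2\kappa'/\eta$. Each gradient not passed to Core contributes at most $\|g\|\le\kappa'$. The total is therefore at most
$$\Gamma\big(G/T+4\kappa'/\eta\big)+3L\kappa'.$$
Finally, $1/\eta=\sqrt n/m=O(L^{5/2})$ and $m\le k$. □

We can now prove the main result.

**Theorem 11.** *Under Assumptions 1–3, SpecMom is deterministic, plays only points of $\mathcal F$, and makes at most one oracle call per round. For an absolute constant $c$, every dimension, and every loss sequence,*
$$R(T)\le cD\min\Big\{GT^{3/4},\ \log^{11/2}(2T)\Big(\sum_{i\le\sqrt T}\sigma_i(M)+\frac GT\Big)\Big\}.$$

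*Proof.* Take $D=1$. Feasibility follows from Lemma 9, and the limit on calls is built into Algorithm 3.

Copy 0 receives at most $n_0=T$ gradients. Whenever copy $j+1$ receives a gradient, copy $j$ executes a call. By Lemma 10 and induction, copy $j+1$ receives at most $\lfloor n_j/2\rfloor=n_{j+1}$ gradients. Thus Lemma 10 applies to every copy.

There are at most $L$ copies. They partition the rounds, and each sees a column submatrix of the gradient matrix. So there is an absolute constant $c_0$ such that, for every $t$ up to the switch and all $u\in\mathcal F$,
$$\sum_{j\le t}\langle g_j,x_j-u\rangle\le c_0L^{11/2}\big(\|[g_1,\dots,g_t]\|_{(k)}+G/T\big)=B_t.\tag{11}$$

If the safeguard is never triggered, then (1) gives $R(T)\le B_T\le GT^{3/4}$.

Suppose instead that it is triggered in round $t$, so that $B_T\ge B_t>GT^{3/4}$. The first $t-1$ rounds contribute at most $GT^{3/4}$, and round $t$ contributes at most $G$. Online Frank-Wolfe is deterministic, uses one call per round, and has regret $O(GT^{3/4})$ on the remaining rounds ([4]; see also [19, Section 7.5]).

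In both cases $R(T)\le O(\min\{GT^{3/4},B_T\})$. Rescaling restores $D$. □

**Remark 12.** We have
$$\|M\|_{(k)}\le\operatorname{tr}\Big(\sum_tg_tg_t^\top\Big)^{1/2}\le\sum_{i=1}^d\Big(\sum_tg_{t,i}^2\Big)^{1/2}.$$
The middle quantity, multiplied by $D$, is the order of the regret bound of full-matrix AdaGrad [1], which projects onto $\mathcal F$ in every round. Theorem 11 recovers it with one linear optimization per round, up to logarithmic factors and the term $GD/T$.

The theorem concerns oracle complexity. SpecMom evaluates Gaussian averages of projections onto explicitly known sets, and we assume that these are computed exactly. We do not claim the low arithmetic cost of FWAdaBound, and the constants are far too large for practical use.

## 6. Optimality

With projections, regret $O(D\|M\|_F)$ is possible, so the full-matrix AdaGrad bound is not optimal in that setting [20]. We show that with one linear optimization per round, the norm in Theorem 11 cannot be improved beyond logarithmic factors.

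A learner may now be randomized. For every value of its seed, it must be feasible on every instance satisfying Assumptions 1–3. The instance below adapts the path of [6] and the phases of [7]. The order of its regret is known from those papers. What we add is control of all its singular values.

**Proposition 13.** *Let $D=2$, $G=\sqrt2$, and $0<\epsilon\le1$. For every $T$, all sufficiently large $d$, and every learner, there is an instance with linear losses fixed in advance such that*
$$\mathbb ER(T)\ge\frac\epsilon2k^{3/2},\qquad\operatorname{rank}M\le k^2,\qquad\sigma_i(M)\le\frac{3\epsilon\sqrt k}{\lceil i/k\rceil}.$$

*Proof.* Put $n=k^2$ and $j(t)=\lceil t/k\rceil$. Choose a uniformly random orthonormal family $\xi_1,\dots,\xi_k,\zeta_1,\dots,\zeta_n$. For $1\le t\le n$, define
$$u_t=\zeta_t+\frac1{\sqrt k}\sum_{l\le j(t)}\xi_l,\qquad g_t=\epsilon\Big(-\xi_{j(t)}+\frac1{\sqrt k}\sum_{i\le t,\ j(i)=j(t)}\zeta_i\Big).$$
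Later gradients are zero. Put $u_0=0$, $u_{n+1}=k^{-1/2}\sum_{l\le k}\xi_l$, and $\delta=1/(10(n+1)\sqrt k)$.

Let $\mathcal F$ be the convex hull of the balls $u_i+(n+1-i)\delta\,\mathbb B$ for $0\le i\le n+1$. Its diameter is less than 2, and the known point is $0$. The oracle answers from the optimal ball of smallest index, and it answers the zero query by $0$.

Consider a modified run in which the oracle uses only balls $0,\dots,t$ in round $t$. Its query $p$ in round $t$ depends only on the seed, on the $\xi_l$ with $l\le j(t-1)$, and on the $\zeta_l$ with $l<t$. For $i>t$, the vector $u_i-u_t$ is a fixed combination of the other members of the family, with norm at most 2. For $p\ne0$, Chebyshev's inequality gives, conditionally,
$$\Pr\big(|\langle p,u_i-u_t\rangle|\ge\delta\|p\|\big)\le\frac4{\delta^2(d-2n)}.$$
Outside these events, ball $t$ beats every later ball. So the modified and true runs agree in the first $n$ rounds, with probability tending to 1 as $d\to\infty$.

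The play $x_t$ lies in the convex hull of $0$ and the answers so far, because this hull is itself a feasible set consistent with those answers [6, Lemma 1]. We have $\langle g_t,u_i\rangle=0$ for $i\le t$. When the runs agree, it follows that $\langle g_t,x_t\rangle\ge-0.15\,\epsilon/\sqrt k$, whereas $\langle g_t,u_{n+1}\rangle=-\epsilon/\sqrt k$. The regret is then at least $0.85\,\epsilon k^{3/2}$, and it is always at least $-3\epsilon n$. For large $d$, averaging shows that some fixed family gives the claimed expectation.

The $k$ phases use orthogonal subspaces. In suitable coordinates, each contributes to $M/\epsilon$ a block $Q$ with $Q^\top Q=\mathbf 1\mathbf 1^\top+Y^\top Y/k$, where $Y$ is the $k\times k$ triangular matrix of ones. Its singular values are
$$\sigma_j(Y)=\Big(2\sin\frac{(2j-1)\pi}{4k+2}\Big)^{-1}\le\frac{3k}{2j}.$$
We have $\sigma_1(Q)\le\|Q\|_F\le\sqrt{2k}$. For $j\ge2$, interlacing gives $\sigma_j(Q)\le\sigma_{j-1}(Y)/\sqrt k\le3\sqrt k/j$. Each singular value of $Q$ occurs $k$ times in $M/\epsilon$. □

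**Corollary 14.** *Let $\Psi$ be a norm on $\mathbb R^T$ that is invariant under permutations and sign changes. Suppose that some learner guarantees $\mathbb ER(T)\le D\,\Psi(\sigma(M))$ for all fixed linear losses in all dimensions. Then, for every $M$,*
$$\Psi(\sigma(M))\ge\frac{\|M\|_{(k)}}{12(1+\ln k)}.$$

*Proof.* Let $\mathbf 1_k$ be the vector with $k$ ones followed by zeros. Such a norm is monotone in the absolute values of the coordinates. Proposition 13 with $\epsilon=1$ and the triangle inequality give
$$\tfrac12k^{3/2}\le6\sqrt k\,(1+\ln k)\,\Psi(\mathbf 1_k).$$
For any $M$, set all but the first $k$ singular values to zero and average over permutations of these $k$. This gives $\Psi(\sigma(M))\ge\|M\|_{(k)}\Psi(\mathbf 1_k)/k$. □

**Corollary 15.** *Fix $1<\alpha\le2$. Over instances of arbitrary dimension in which the $i$th largest eigenvalue of $\frac1T\sum_tg_tg_t^\top$ is at most $G^2i^{-\alpha}$ for all $i$, the minimax regret is $GD\,T^{1-\alpha/4}$ up to logarithmic factors. SpecMom attains it without knowing $\alpha$.*

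*Proof.* The hypothesis says that $\sigma_i\le G\sqrt T\,i^{-\alpha/2}$. Hence $\|M\|_{(k)}\le GT^{1-\alpha/4}(1+\ln k)$, and Theorem 11 gives the upper bound.

For the lower bound, take $\epsilon=k^{(1-\alpha)/2}/3$ in Proposition 13. Since $\min\{1,k/i\}\le(k/i)^{\alpha/2}$, we get $\sigma_i\le k\,i^{-\alpha/2}$. The expected regret is at least $k^{2-\alpha/2}/6$. Rescaling gives general $G$ and $D$. □

## 7. Conclusion

We have replaced the $O(T^{3/4})$ bound for projection-free online learning by a dimension-free bound in terms of the $\lfloor\sqrt T\rfloor$ largest singular values of the gradient matrix, with the same oracle budget. The new bound is never worse in order, contains the full-matrix AdaGrad bound up to logarithmic factors, and is nearly optimal among unitarily invariant norms. It remains open whether the logarithmic factors can be removed, and whether the bound can be reached at the arithmetic cost of a Frank-Wolfe step.

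## Data Availability

No data were used, and no experiments were performed.
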